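\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Short Proofs of the Sketching Bounds for\\ Exp-concave Stochastic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal and Gonen bounded the sample complexity and the runtime of exp-concave regularized loss minimization by the \emph{effective dimension}. We give short proofs of both bounds. The statistical bound follows from adding one example to the sample and completing a square. This proof uses no auxiliary lemma, lowers the leading constant from $8$ to $1$, and applies unchanged to kernels. The computational bound follows from running gradient descent with several preconditioners side by side and stopping when the first run ends. This removes undersampling, row reweighting, the search over runtime budgets and the proximal point method from the argument.
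\end{abstract}

\section{Introduction}
Once a ridge term is added, a data matrix can be replaced by a small random sketch. The size of the sketch is governed by the effective dimension, a soft count of the eigenvalues that exceed the ridge parameter. When the spectrum decays, this count is far below the number of features.

Agarwal and Gonen \cite{AG} showed that the same quantity governs both the \emph{statistical} and the \emph{computational} cost of learning linear predictors with exp-concave losses. Their proofs raise two questions.
\begin{enumerate}
\item \textbf{How much analysis does the sample complexity bound need?} Their proof replaces one example by another. This produces two stability terms, bounded through a pair of coupled inequalities. A separate spectral lemma then passes from the empirical effective dimension to that of the population. Is there a direct calculation?
\item \textbf{Must the ridge parameter of the sketch be tuned?} A larger parameter gives a cheaper but weaker preconditioner. To find the best one within the time available, they develop a one-sided test for the effective dimension. Can the runtime be attained without such a test?
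\end{enumerate}
We give the direct calculation, and we show that no tuning is needed. The lower bounds of \cite{AG} are separate results, which we do not revisit.

\subsection{Problem setting}
Let $\W\subseteq\R^d$ be compact and convex. Examples $(x,y)$ are drawn from a distribution $\mathcal D$ with second moment matrix $C=\E[xx^\top]$, and $|w^\top x|\le1$ for all $w\in\W$. Each label $y$ determines a twice differentiable loss $\phi_y$ such that
\[
|\phi_y'(z)|\le\rho,\qquad \phi_y''(z)\ge\alpha>0
\]
at every attainable prediction $z$. The computational results also assume $\phi_y''(z)\le\beta$. The risk $F(w)=\E[\phi_y(w^\top x)]$ is finite and has a minimizer $w^\star\in\W$ with $\|w^\star\|\le B$. When $0\in\W$, we may take $B$ to be the diameter of $\W$.\footnote{In \cite{AG}, $B$ is the diameter, and the proof also uses it to bound the penalty at $w^\star$. If $0\notin\W$, center the penalty at any point of $\W$; our proof then gives the bound with the diameter. Some such convention is necessary. For $k>2$, take $\W=[k-1,k]$, $x=1/k$, $\phi(z)=(z-2)^2/2$ and $\lambda=4/k^2$. The uncentered penalty gives $\hat w=k-1$, whose excess risk is at least $1/k>\lambda/2$ for every $n$.}

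Given i.i.d.\ examples $(x_i,y_i)_{i=1}^n$, put $f_i(w)=\phi_{y_i}(w^\top x_i)$. Regularized loss minimization (RLM) with parameter $\lambda>0$ returns
\[
\hat w=\argmin_{w\in\W}\hat F_\lambda(w),\qquad
\hat F_\lambda(w)=\frac1n\sum_{i=1}^nf_i(w)+\frac\lambda2\|w\|^2 .
\]
Its sample complexity $n(\epsilon)$ is the least $n$ for which $\E[F(\hat w)]-F(w^\star)\le\epsilon$.

\begin{defn}
For $t>0$, the effective dimension of a positive semidefinite matrix $M$ with eigenvalues $c_1,\dots,c_d$ is
\[
d_t(M)=\sum_{k=1}^d\frac{c_k}{c_k+t}=\tr\big(I-t(M+tI)^{-1}\big).
\]
\end{defn}

\paragraph{Notation:} The matrix $A\in\R^{n\times d}$ has rows $a_i=x_i/\sqrt n$, and $N=\mathrm{nnz}(A)$ counts its nonzero entries. Zero rows affect neither $A^\top A$ nor $\nabla\hat F_\lambda$, so the algorithms discard them. As in \cite{AG}, asymptotic bounds treat an effective dimension below $1$ as $1$, and we write $D_t=\max\{1,d_t(A^\top A)\}$. We put $\|v\|_P^2=v^\top Pv$. The notation $\tilde O$ hides the constants $\alpha,\beta,\rho$ and factors polylogarithmic in $n$, $d$, $1/\epsilon$ and the inverse failure probability.

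\paragraph{Cost model:} Arithmetic operations, random draws and evaluations of $\phi_y'$ have unit cost. Our preconditioners have the form $P=R^\top R+tI$ with $R\in\R^{s\times d}$. A linear system in $P$ can be solved in time $O((s+1)^2d)$, by the Woodbury identity if $s\le d$ and directly otherwise. Like Algorithm 1 of \cite{AG}, our solver projects onto $\W$ in the norm $\|\cdot\|_P$. We keep their assumption that this step does not dominate, that is, it costs $\tilde O(N+(s+1)^2d)$.

\subsection{Main Results}
\subsubsection{Statistical results}
The first result is Theorem 6 of \cite{AG}.
\begin{thm}\label{thm:sample}
With $\lambda=\epsilon/B^2$, the sample complexity of RLM satisfies
\[
n(\epsilon)\le 1+\frac{2\rho^2}{\alpha}\cdot\frac{d_{\epsilon/(\alpha B^2)}(C)}{\epsilon}.
\]
\end{thm}
We compare $\hat w$ with the minimizer for $n+1$ examples. That minimizer and its curvature matrix are symmetric in all the examples, including the test point. There is then only one stability term, and its average is at most a trace. The Cauchy--Schwarz inequality bounds the expected trace, in place of the head and tail decomposition and the min-max argument of \cite[Lemma 18]{AG}.

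\subsubsection{Computational results}
The second result is Theorem 9 of \cite{AG}. Define
\[
\psi(t)=\frac t\lambda\big(N+D_t^2d\big),\qquad \psi^\star=\min_{t\ge\lambda}\psi(t).
\]
\begin{thm}\label{thm:runtime}
Let $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that, with probability at least $1-\delta$, stops in time $\tilde O(\psi^\star)$ and returns $w\in\W$ with $\hat F_\lambda(w)\le\hat F_\lambda(\hat w)+\epsilon$.
\end{thm}
The solver for a fixed $t$ is correct for every $t\ge\lambda$, and it knows when it has finished. Only its runtime depends on the unknown $D_t$. We can therefore let the candidates race. The same race proves the tuning theorem \cite[Theorem 21]{AG}, restated below as Theorem~\ref{thm:tuning}.

\section{Related work}
\subsection{Sample complexity bounds}
Our statistical proof, like that of \cite{AG}, is a stability argument, and its ingredients are known. Leave-one-out analysis of regularized learning appears in the work of Bousquet and Elisseeff \cite{BE} and Zhang \cite{Zhang}. Koren and Levy \cite{KL} applied it to smooth exp-concave losses, using a data-dependent norm.

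Two arguments are closest to ours. Gonen and Shalev-Shwartz \cite{GS} treat the present losses without regularization. They obtain the ambient-dimension bound $2\rho^2d/(\alpha n)$ from a leave-one-out identity, a condition number estimate and invariance under preconditioning. Mourtada and Rosasco \cite{MR}, building on Mourtada and Ga\"iffas \cite{MG}, reach the population effective dimension by averaging over $n+1$ exchangeable points and using convexity of the matrix inverse. We borrow that idea. Their theorem concerns unconstrained, well-specified least squares, and its proof uses the closed form of the estimator. Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{VZ} also use the closed form in their stability analysis of ridge regression. Our contribution here is a single calculation that covers general losses, constraints and misspecification.

\subsection{Sketching-based optimization}
The proof of Theorem~\ref{thm:runtime} in \cite{AG} starts from ridge leverage score sampling \cite{CMM,MM} and gradient descent. It adds the proximal point reduction of \cite{FGKS}, a row reweighting lemma and an undersampling theorem modeled on \cite{CLMMPS,CMM}, an iterated test for the effective dimension, and a search over budgets and ridge parameters. We use only the two starting tools, and we include proofs of both.

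Interleaving algorithms in order to match the fastest is Levin's idea \cite{Levin}. Preconditioning with a more strongly regularized matrix is also known; see for example Derezi\'nski and Sidford \cite{DS}. Our observation is that these two devices replace all of the additions above. For quadratic objectives, Lacotte and Pilanci \cite{LP} avoid estimating the effective dimension in another way, by adapting the sketch size during optimization.

\section{Preliminaries}
\subsection{Sketching via leverage-score sampling}
The following version of recursive sampling \cite{CLMMPS,CMM,MM} is used only in Section~\ref{sec:comp}. It takes the place of the result quoted as Theorem 14 in \cite{AG}, and is proved in Appendix~\ref{app}.
\begin{thm}\label{thm:sampling}
There is a randomized procedure $\mathtt{Sketch}(t)$ that takes $A$, $t>0$ and $\eta\in(0,1/4]$, and always terminates with a matrix $R$ and a number $\hat D$. Put $K=A^\top A+tI$ and $P=R^\top R+tI$.
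\begin{enumerate}
\item With probability at least $1-\eta$ the call is \emph{accurate}, meaning that $\frac12K\preceq P\preceq\frac32K$ and $\frac13D_t\le\hat D\le3D_t$.
\item With probability at least $1/2$ the call is \emph{fast}, meaning that it takes time $\tilde O(N+D_t^2d)$ and $R$ has $\tilde O(D_t)$ rows.
\end{enumerate}
\end{thm}
Note that the procedure is not told $D_t$.

\subsection{Convexity}
If $w$ minimizes a differentiable function $h$ over $\W$, then $\nabla h(w)^\top(z-w)\ge0$ for every $z\in\W$. For $M\succ0$, expanding $\|v-M^{-1}g\|_M^2\ge0$ gives
\begin{equation}\label{eq:square}
2g^\top v-v^\top Mv\le g^\top M^{-1}g .
\end{equation}

\section{Sample Complexity Bound using One Extra Example}
We prove the following form of \cite[Theorem 16]{AG}, where the last term carries an additional factor of $8$.
\begin{thm}\label{thm:risk}
For every $n\ge1$, $\lambda>0$ and $w\in\W$,
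\[
\E[F(\hat w)]\le F(w)+\frac\lambda2\|w\|^2+\frac{\rho^2d_{\lambda/\alpha}(C)}{\alpha n}.
\]
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take $w=w^\star$ and $n\ge2\rho^2d_{\lambda/\alpha}(C)/(\alpha\epsilon)$. Each of the last two terms is then at most $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Draw one more example, with index $m=n+1$. Put $\mu=n\lambda/\alpha$ and
\[
G(z)=\sum_{i=1}^mf_i(z)+\frac{n\lambda}2\|z\|^2,\qquad H=\sum_{i=1}^mx_ix_i^\top+\mu I .
\]
Then $\nabla^2G\succeq\alpha H$ on $\W$, and $\hat w$ minimizes $G-f_m$. Let $\bar w$ minimize $G$ over $\W$, and set $v=\hat w-\bar w$ and $g=\nabla f_m(\hat w)=\phi_{y_m}'(\hat w^\top x_m)\,x_m$. The two optimality conditions are $\nabla G(\bar w)^\top v\ge0$ and $(\nabla G(\hat w)-g)^\top v\le0$, so
\[
\alpha v^\top Hv\le\big(\nabla G(\hat w)-\nabla G(\bar w)\big)^\top v\le g^\top v .
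\]
Together with the convexity of $f_m$ and \eqref{eq:square}, this gives
\[
f_m(\hat w)-f_m(\bar w)\le g^\top v\le2g^\top v-\alpha v^\top Hv\le\frac{\rho^2}\alpha\,x_m^\top H^{-1}x_m .
\]
Now take expectations. The predictor $\hat w$ is independent of example $m$, while $\bar w$ and $H$ are symmetric in all $m$ examples. Since $\sum_if_i(\bar w)\le G(\bar w)\le G(w)$,
\begin{equation}\label{eq:trace}
\begin{aligned}
\E[F(\hat w)]&\le\frac1m\,\E\sum_{i=1}^m\Big(f_i(\bar w)+\frac{\rho^2}\alpha\,x_i^\top H^{-1}x_i\Big)\\
&\le F(w)+\frac\lambda2\|w\|^2+\frac{\rho^2}{\alpha m}\,\E\,\tr(I-\mu H^{-1}).
\end{aligned}
\end{equation}
Let $e$ be a unit eigenvector of $C$ with eigenvalue $c$, so that $\E[e^\top He]=mc+\mu$. Cauchy--Schwarz applied to $1=\E\langle H^{1/2}e,H^{-1/2}e\rangle$ gives $\E[e^\top H^{-1}e]\ge1/(mc+\mu)$. Hence
\[
\E\big[e^\top(I-\mu H^{-1})e\big]\le\frac{mc}{mc+\mu}\le\frac mn\cdot\frac c{c+\lambda/\alpha}.
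\]
Sum over an orthonormal eigenbasis of $C$ and substitute in \eqref{eq:trace}.
\end{proof}

\paragraph{Kernels:} The same proof works in a separable Hilbert space with $\E\|x\|^2<\infty$. There $C$ is trace class and so has an orthonormal eigenbasis. The operator $I-\mu H^{-1}$ is positive semidefinite of finite rank, so the final sum has nonnegative terms and commutes with the expectation. No approximation by random features is needed.

\section{Fast Sketched Preconditioning without Tuning}\label{sec:comp}
\subsection{Sketch-to-Precondition with a Larger Ridge}
Fix $t\ge\lambda$. Algorithm~\ref{alg:solve} uses $t$ only in the preconditioner, and descends on $\hat F_\lambda$ itself. Its parameters are
\[
b=2\max\{\beta,1\},\qquad\kappa=\frac{3\max\{\beta,1\}}{\min\{\alpha,1\}}\cdot\frac t\lambda .
\]

\begin{algorithm}[h]
\caption{$\mathtt{Solve}(t)$}\label{alg:solve}
\begin{algorithmic}
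\State Obtain $R$ from $\mathtt{Sketch}(t)$ \Comment{$P=R^\top R+tI$ is kept implicit}
\State $w\gets\argmin_{z\in\W}\|z\|$
\For{$j=1$ to $\lceil\kappa\ln(2\rho/\epsilon)\rceil$}
\State $w\gets$ the $\|\cdot\|_P$-projection of $w-b^{-1}P^{-1}\nabla\hat F_\lambda(w)$ onto $\W$
\EndFor
\State Return $w$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:solve}
If the call to $\mathtt{Sketch}(t)$ is accurate, then $\mathtt{Solve}(t)$ returns an $\epsilon$-approximate minimizer of $\hat F_\lambda$. If the call is fast, then $\mathtt{Solve}(t)$ takes time $\tilde O(\psi(t))$.
\end{lem}
\begin{proof}
The Hessian of $\hat F_\lambda$ lies between $\alpha A^\top A+\lambda I$ and $\beta A^\top A+\lambda I$. After an accurate call, therefore,
\[
\frac b\kappa P\preceq\min\{\alpha,1\}\frac\lambda tK\preceq\nabla^2\hat F_\lambda\preceq\max\{\beta,1\}K\preceq bP .
\]
The rest is the usual analysis of projected gradient descent. The iterate $w^+$ that follows $w$ minimizes, over $z\in\W$, the upper bound
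\[
\hat F_\lambda(z)\le\hat F_\lambda(w)+\nabla\hat F_\lambda(w)^\top(z-w)+\frac b2\|z-w\|_P^2 .
\]
Evaluating it at $z=w+(\hat w-w)/\kappa$ gives
\begin{align*}
\hat F_\lambda(w^+)-\hat F_\lambda(w)
&\le\frac1\kappa\Big(\nabla\hat F_\lambda(w)^\top(\hat w-w)+\frac b{2\kappa}\|\hat w-w\|_P^2\Big)\\
&\le\frac1\kappa\big(\hat F_\lambda(\hat w)-\hat F_\lambda(w)\big).
\end{align*}
So each step multiplies the suboptimality by at most $1-1/\kappa$. Initially the suboptimality is at most $2\rho$, because the starting point minimizes the penalty and predictions lie in $[-1,1]$. This proves the first claim. After a fast call, each of the $\tilde O(t/\lambda)$ steps costs $\tilde O(N+D_t^2d)$.
\end{proof}

\subsection{Racing the Ridge Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:runtime}]
For $t\ge d^2\lambda$ we have $\psi(t)\ge N+d^3\ge\psi(\lambda)$, so $\psi^\star$ is attained in $[\lambda,d^2\lambda]$. Round a minimizer up to a point $t^\star$ of the grid
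\[
T=\{2^j\lambda:\ 0\le j\le\lceil2\log_2d\rceil\}.
\]
Since $D_t$ is nonincreasing in $t$, we have $\psi(t^\star)\le2\psi^\star$.

For each $t\in T$ start $r=\lceil\log_2(2/\delta)\rceil$ independent copies of $\mathtt{Solve}(t)$, with $\eta=\delta/(4r|T|)$. Let the copies take turns executing one operation each, and return the output of the first to finish.

For the analysis, imagine that every copy runs to completion. Except with probability $\delta/4+2^{-r}\le\delta$, all calls to $\mathtt{Sketch}$ are accurate and some call at $t^\star$ is fast. On this event, Lemma~\ref{lem:solve} shows that the output is correct whichever copy wins, and that the race ends within $r|T|\cdot\tilde O(\psi(t^\star))=\tilde O(\psi^\star)$ operations.
\end{proof}

\subsection{Tuning as a By-product}
A near-optimal ridge parameter is no longer needed for optimization, but the race can still supply one.
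\begin{thm}\label{thm:tuning}
There is an algorithm that takes $A$, $\lambda$ and $\delta$ and, with probability at least $1-\delta$, returns in time $\tilde O(\psi^\star)$ a parameter $\lambda^\dagger\ge\lambda$ with $\psi(\lambda^\dagger)=O(\psi^\star)$.
\end{thm}
\begin{proof}
Let $\Gamma\ge1$ be the polylogarithmic factor in the time bound of Theorem~\ref{thm:sampling}, so that a fast call takes at most $\Gamma\psi(t)$ operations. Hold the same race, but let each copy call $\mathtt{Sketch}(t)$, idle until it has used at least $\Gamma\frac t\lambda(N+\hat D^2d)$ operations, and output $t$. On the event above, this threshold is within a factor $9$ of $\Gamma\psi(t)$. The winner thus uses at least $\Gamma\psi(\lambda^\dagger)/9$ operations, while some copy at $t^\star$ finishes within $O(\Gamma\psi^\star)$. Both claims follow.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:sampling}}\label{app}
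This appendix is included for completeness. It is the uniform sampling argument of \cite[Theorem 1]{CLMMPS} with a ridge term, and it estimates scores by random projection as in \cite{SS}. We use two standard tail bounds.
\begin{itemize}
\item \emph{Chi-square} \cite[Example 2.11]{Wainwright}. If $Z$ has $L$ rows and independent $\mathcal N(0,1/L)$ entries, and $z$ is fixed, then $\frac12\|z\|^2\le\|Zz\|^2\le\frac32\|z\|^2$ except with probability $2e^{-L/32}$.
\item \emph{Matrix Chernoff} \cite[Theorem 1.1]{Tropp}. If $X$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\theta$, and $\E X=I$, then $\frac12I\preceq X\preceq\frac32I$ except with probability $2de^{-1/(12\theta)}$.
\end{itemize}

\paragraph{Procedure.} Put $\ell=\lceil\log_2n\rceil$ and $L=\lceil36\ln(2(n+d)(\ell+1)/\eta)\rceil$. Shuffle the rows of $A$ uniformly, and let $K_m=tI+\sum_{i\le m}a_ia_i^\top$. Start with $m=1$ and $R=a_1^\top$, and repeat the following round.
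\begin{enumerate}
\item Let $M$ be $R$ stacked on $\sqrt t\,I$, so that $P=M^\top M$. With a fresh Gaussian matrix $Z$ as above, compute $u_i=\|ZMP^{-1}a_i\|^2$ for all $i$.
\item If $m=n$, return $R$ and $\hat D=\max\{1,\sum_iu_i\}$.
\item Put $m'=\min\{2m,n\}$ and $p_i=\min\{1,Lu_i\}$. Form a new $R$ by including, independently for each $i\le m'$, the row $a_i/\sqrt{p_i}$ with probability $p_i$. Replace $m$ by $m'$.
\end{enumerate}
There are $\ell+1$ rounds.

\paragraph{Accuracy.} The invariant $\frac12K_m\preceq P\preceq\frac32K_m$ holds initially. Condition on the history before a round, and suppose that it holds then. Put $q_i=a_i^\top K_m^{-1}a_i$. Since $\|MP^{-1}a_i\|^2=a_i^\top P^{-1}a_i$, the chi-square bound gives
\begin{equation}\label{eq:scores}
q_i/3\le u_i\le3q_i\qquad\text{for all }i,
\end{equation}
except with probability $2ne^{-L/32}$.

Condition also on $Z$, and assume \eqref{eq:scores}. For the new $P$, the matrix $K_{m'}^{-1/2}PK_{m'}^{-1/2}$ has mean $I$. A row with $p_i<1$ contributes a term of norm at most $a_i^\top K_{m'}^{-1}a_i/p_i\le q_i/(Lu_i)\le3/L$. The remaining terms are deterministic, and can be split into pieces of norm at most $3/L$. By the matrix Chernoff bound, the invariant persists except with probability $2de^{-L/36}$.

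So with probability at least $1-\eta$, the invariant and \eqref{eq:scores} hold in every round. In the last round $K_m=K$ and $\sum_iq_i=d_t(A^\top A)$, and the call is accurate.

\paragraph{Time.} For every $k$ we have $K_k\preceq K$, and hence
\begin{equation}\label{eq:prefix}
\sum_{i\le k}a_i^\top K_k^{-1}a_i=\tr(I-tK_k^{-1})\le D_t .
\end{equation}
In a round with $m<n$ this gives $\sum_{i\le m}q_i\le D_t$. For each of the at most $m$ indices $i\in(m,m']$, the score $q_i$ has the same law as $q_{m+1}$. The Sherman--Morrison formula gives
\[
\min\{1,q_{m+1}\}\le\frac{2q_{m+1}}{1+q_{m+1}}=2a_{m+1}^\top K_{m+1}^{-1}a_{m+1}.
\]
By \eqref{eq:prefix} and the symmetry of the shuffle, the right side has mean at most $2D_t/(m+1)$. Thus $\E\sum_{i\le m'}\min\{1,q_i\}\le3D_t$.

When \eqref{eq:scores} holds, $p_i\le3L\min\{1,q_i\}$. The total number of rows kept in such rounds therefore has mean at most $9L\ell D_t$. By Markov's inequality it is at most $36L\ell D_t$ with probability at least $3/4$. Every round satisfies \eqref{eq:scores} with probability at least $1-\eta\ge3/4$. So with probability at least $1/2$, every $R$ has $\tilde O(D_t)$ rows. In that case a round costs $\tilde O(N+D_t^2d)$, since it forms $ZM$, solves $L$ linear systems in $P$, and multiplies $A$ by the $L$ solutions. The call is then fast. \qed

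\end{document}
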